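\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\mv}{\mathbf{m}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{FastAdaBelief Revisited: A Short Proof of the Regret Bound from the Momentum Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FastAdaBelief is a belief-based adaptive optimizer for which Zhou \emph{et al.} stated a data-dependent logarithmic regret bound on strongly convex losses. We derive the bound from the triangle inequality, the AM--GM inequality and one telescoping sum, without the projection estimate on which the earlier analyses rest. The printed theorem contains two misprints, a missing square on the gradient bound and square roots in a step size condition, and a one-round example shows that it can fail if both are kept. The original argument needs both to be corrected. We prove that either correction alone suffices. With the square restored, our short proof gives the theorem and dispenses with the step size condition. With the roots removed instead, a single potential gives the printed bound without its middle term. In both cases the coefficient of the logarithm is at least halved.
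\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{daptive} optimizers are commonly compared through their regret in online convex optimization. Online gradient descent has regret $O(\sqrt T)$ over $T$ rounds for convex losses \cite{Zinkevich} and $O(\log T)$ for strongly convex losses \cite{Hazan}. Adam \cite{Kingma} adds momentum and coordinate-wise step sizes. Reddi \emph{et al.} \cite{Reddi} showed that it may fail to converge and gave convergent variants. For strongly convex losses, Mukkamala and Hein \cite{Mukkamala} obtained data-dependent logarithmic bounds without momentum, and Wang \emph{et al.} \cite{Wang} obtained one with momentum for SAdam.

AdaBelief \cite{Zhuang} scales its steps by the deviation of the gradient from the momentum. Zhou \emph{et al.} \cite{Zhou} combined this rule with the step size of SAdam and called the result FastAdaBelief. Their main theorem is a regret bound with three terms. Its proof follows \cite{Reddi,Wang}: it applies a projection inequality, splits the regret into three sums and unrolls both moving averages, in more than thirty numbered displays.

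The simplest related analysis that we know is due to Alacaoglu \emph{et al.} \cite{Alacaoglu}. They rearrange the momentum recursion before using the projection, which allows constant or non-increasing momentum parameters, and then estimate three terms separately. Their strongly convex theorem concerns SAdam with uniform averaging. It has an additive term proportional to the product of the gradient bound and the diameter, which the bound of \cite{Zhou} does not have.

These proofs all telescope weighted distances to the comparator and cancel the growth of the weights against strong convexity. Our main observation is that the theorem of \cite{Zhou} needs neither step. Its bound involves a parameter $\varpi$ that limits how small the deviation can be relative to the gradient. The deviation is a multiple of the increment of the momentum, so $\varpi$ controls the gradients directly. Table~\ref{tab} compares the arguments.

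\begin{table*}[t]
\caption{Ingredients of the proofs of logarithmic regret bounds with momentum.}
\label{tab}
\centering
\begin{tabular}{llcccl}
\toprule
\textbf{Analysis} & \textbf{Optimizer} & \textbf{Projection inequality} & \textbf{Telescoped distances} & \textbf{Strong convexity} & \textbf{Corrections to \cite{Zhou} needed}\\
\midrule
Wang \emph{et al.} \cite{Wang} & SAdam & yes & yes & yes & not applicable\\
Alacaoglu \emph{et al.} \cite{Alacaoglu} & SAdam & yes & yes & yes & not applicable\\
Zhou \emph{et al.} \cite{Zhou} & FastAdaBelief & yes & yes & yes & square and roots\\
Theorem~\ref{thm1} & FastAdaBelief & no & no & no & square only\\
Theorem~\ref{thm2} & FastAdaBelief & yes & yes & yes & roots only\\
\bottomrule
\end{tabular}
\end{table*}

This paper makes three contributions.
\begin{itemize}
\item We give a short proof of the regret bound under the printed hypotheses, with a missing square restored in the conclusion (Theorem~\ref{thm1}). Appendix~\ref{appA} contains the whole proof.
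\item We show that the printed conclusion holds unchanged, even without its middle term, if the step size condition is corrected instead (Theorem~\ref{thm2}).
\item We show that some correction is necessary (Proposition~\ref{prop1}), and we give parameter ranges in which none is needed (Corollary~\ref{cor1}).
\end{itemize}

\section{Notation and Preliminaries}
\subsection{Notation}
We keep the notation of \cite{Zhou}, and references to its contents are to the arXiv version. Coordinate $i$ of $\xx_t\in\mathbb{R}^n$ is $x_{t,i}$, and $g_{1:t,i}=[g_{1,i},\ldots,g_{t,i}]$. Squares and maxima of vectors act coordinate-wise. The norm $\|\cdot\|$ is Euclidean, $\|\xx\|_M^2=\xx^{\mathsf T}M\xx$, and $\Pi_{\F,M}$ is the projection onto $\F$ in the norm $\|\cdot\|_M$. Logarithms are natural. Unless otherwise indicated, $t$ ranges over $1,\ldots,T$ and $i$ over $1,\ldots,n$.

\subsection{Online Learning}
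Let $\F\subset\mathbb{R}^n$ be compact and convex. In round $t$ the learner plays $\xx_t\in\F$, pays $f_t(\xx_t)$ and observes $\gv_t=\nabla f_t(\xx_t)$. With $\xx^*$ a minimizer of $\sum_t f_t$ over $\F$, the regret is
\[
R(T)=\sum_{t}\big(f_t(\xx_t)-f_t(\xx^*)\big).
\]

\subsection{FastAdaBelief}
Fix $\alpha,\delta>0$, $\beta_1,\beta_{2t}\in[0,1)$ and $\lambda\in[0,1]$, and let $\beta_{1t}=\beta_1\lambda^t$. The theorem of \cite{Zhou} takes $\lambda<1$, which we do not require. Starting from $\xx_1\in\F$ and $\mv_0=\sv_0=\hat\sv_0=\mathbf0$, the algorithm computes
\begin{align*}
\mv_t&=\beta_{1t}\mv_{t-1}+(1-\beta_{1t})\gv_t,\\
\sv_t&=\beta_{2t}\sv_{t-1}+(1-\beta_{2t})(\gv_t-\mv_t)^2,\\
\hat\sv_t&=\max\{\hat\sv_{t-1},\sv_t\},\qquad
\hat S_t=\mathrm{diag}\{\hat\sv_t\}+\tfrac{\delta}{t}I_n,\\
\xx_{t+1}&=\Pi_{\F,\hat S_t}\big(\xx_t-\tfrac{\alpha}{t}\hat S_t^{-1}\mv_t\big).
\end{align*}
For all $t\ge0$ put $\gamma_t=\beta_{1t}/(1-\beta_{1t})$, with $\lambda^0=1$. This sequence is non-increasing, and $1+\gamma_t\le1/(1-\beta_1)$. The momentum recursion is equivalent to
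\begin{equation}\label{key}
\gv_t-\mv_t=\gamma_t(\mv_t-\mv_{t-1}).
\end{equation}

\section{Regret of FastAdaBelief}
\subsection{Assumptions and Conditions}

\begin{definition}
A function $f$ is $\sigma$-strongly convex on $\F$, where $\sigma>0$, if for all $\xx,\yy\in\F$
\[
f(\xx)-f(\yy)\le\ip{\nabla f(\xx)}{\xx-\yy}-\tfrac\sigma2\|\xx-\yy\|^2.
\]
Convexity is the same inequality with $\sigma=0$.
\end{definition}

\begin{assumption}\label{as1}
$\|\xx-\yy\|_\infty\le D_\infty$ for all $\xx,\yy\in\F$.
\end{assumption}

\begin{assumption}\label{as2}
$\|\nabla f_t(\xx)\|_\infty\le G_\infty$ for all $t$ and $\xx\in\F$.
\end{assumption}

\begin{assumption}\label{as3}
The number $\varpi\in(0,1]$ satisfies $|g_{t,i}-m_{t,i}|\ge\varpi|g_{t,i}|$ for all $t$ and $i$.
\end{assumption}

Assumption~\ref{as3} adds nothing to the hypotheses of \cite{Zhou}. There, $\varpi$ appears in the theorem and is defined in its proof as the minimum of the ratios $(g_{t,i}-m_{t,i})/g_{t,i}$, which are assumed to lie in $(0,1)$. That definition implies Assumption~\ref{as3}.

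The next two conditions keep their numbers from \cite{Zhou}. Let $\vv_0=\mathbf0$ and $\vv_t=\beta_{2t}\vv_{t-1}+(1-\beta_{2t})\gv_t^2$, and write $c=\alpha\sigma(1-\beta_1)$.

\smallskip
\noindent\emph{Condition 3.} For some $\zeta>0$ and all $t,i$,
\[
t\,v_{t,i}\ge\zeta^{-1}\|g_{1:t,i}\|^2.
\]
\noindent\emph{Condition 4.} For all $t,i$,
\[
0\le t\,s_{t,i}^{1/2}-(t-1)s_{t-1,i}^{1/2}\le c.
\]

To state the bound, define
\begin{align*}
L&=\zeta\sum_{i}\log\Big(\frac{\|g_{1:T,i}\|^2}{\zeta\delta}+1\Big),\\
B_1&=\frac{n\delta D_\infty^2}{2\alpha(1-\beta_1)},\qquad
B_3=\frac{\alpha L}{\varpi^2(1-\beta_1)^3},\\
B_2(K)&=\frac{nD_\infty^2(K+\delta)}{2\alpha}\sum_{t}t\gamma_t.
\end{align*}
Theorem~1 of \cite{Zhou} asserts that
\begin{equation}\label{printed}
R(T)\le B_1+B_2(G_\infty)+B_3
\end{equation}
for $\sigma$-strongly convex losses, under Assumptions~\ref{as1} and~\ref{as2}, Conditions~3 and~4, and its definition of $\varpi$. We call these the \emph{printed hypotheses}.

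\subsection{Why Is a Correction Needed?}

\begin{proposition}\label{prop1}
There is an instance that satisfies the printed hypotheses with $\zeta=1$ and violates \eqref{printed}.
\end{proposition}

The instance is given in Appendix~\ref{appC}. The failure comes from two slips in \cite{Zhou}. First, the estimate of the sum called $E_3$ there bounds $s_{t,i}$ by $G_\infty$, although $s_{t,i}$ is quadratic in the gradients. The corresponding bound for SAdam \cite[Theorem~1]{Wang} has $G_\infty^2$ in this place. Second, the update divides by $\hat S_t$ and not by $\hat S_t^{1/2}$, so the estimate of the sum $E_1$ requires Condition~4 without the roots.

\smallskip
\noindent\emph{Condition $4'$.} For all $t,i$,
\[
t\,s_{t,i}-(t-1)s_{t-1,i}\le c.
\]
This is the form used for SAdam \cite[Condition~3]{Wang}. It is also the form that \cite{Zhou} applies at $t=1$ and examines in its Appendix~B.

\subsection{Theoretical Guarantee}
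Our first theorem restores the square and uses neither version of Condition~4.

\begin{theorem}\label{thm1}
Let the losses be convex, and let Assumptions~\ref{as1}--\ref{as3} and Condition~3 hold. Then, with $K=G_\infty^2/\max\{1,\zeta\}$,
\[
R(T)\le B_2(K)+\frac{1-\beta_1}{2}\,B_3.
\]
In particular, $R(T)\le B_1+B_2(G_\infty^2)+B_3$ under the printed hypotheses.
\end{theorem}

Appendix~\ref{appA} proves Theorem~\ref{thm1}. The second theorem, proved in Appendix~\ref{appB}, covers the other reading, in which the conclusion is kept and the condition is corrected.

\begin{theorem}\label{thm2}
Let the losses be $\sigma$-strongly convex, and let Assumptions~\ref{as1} and~\ref{as3} and Conditions~3 and~$4'$ hold. Then
\[
R(T)\le B_1+\frac{1-\beta_1}{2}\,B_3.
\]
In particular, \eqref{printed} holds when Condition~$4'$ replaces Condition~4 in the printed hypotheses.
\end{theorem}

\begin{corollary}\label{cor1}
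Under the printed hypotheses, \eqref{printed} holds with no correction if $G_\infty\le\max\{1,\zeta\}$ or if $\alpha\sigma(1-\beta_1)\le1$.
\end{corollary}

The corollary is proved in Appendix~\ref{appC}. Condition~3 remains true when $\zeta$ is increased. Hence every instance satisfying the printed hypotheses obeys \eqref{printed} exactly as printed once $\zeta$ is taken to be at least $G_\infty$. For $\lambda<1$, the closed form in \cite[Corollary~1]{Zhou} follows in each of the cases above from
\[
\sum_t t\gamma_t\le\frac{\beta_1}{1-\beta_1}\sum_{t=1}^\infty t\lambda^t
=\frac{\beta_1\lambda}{(1-\beta_1)(1-\lambda)^2}.
\]

\subsection{Discussion on the Parameter $\varpi$}
The proof of Theorem~\ref{thm1} never uses the rule that produces $\xx_{t+1}$. This is possible because a lower bound on $\varpi$ is a strong requirement. By \eqref{key}, $\varpi|g_{t,i}|\le2\gamma_tG_\infty$. When $\lambda<1$, therefore, $\varpi$ can stay bounded away from zero as $T$ grows only if the gradients decay geometrically. Reading \eqref{printed} as an $O(n\log T)$ bound is subject to this restriction.

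The proof of Theorem~\ref{thm2} also gives a logarithmic bound free of $\varpi$. Inequality \eqref{raw} in Appendix~\ref{appB} uses only strong convexity, Assumption~\ref{as1} and Condition~$4'$. Suppose in addition that Assumption~\ref{as2} holds and that every $s_{1,i}$ is positive. Inserting $\hat s_{t,i}\ge s_{1,i}$ and $|m_{t,i}|\le G_\infty$ into \eqref{raw} gives
\[
R(T)\le B_1+\frac{\alpha G_\infty^2(1+\gamma_0+\log T)}{2(1-\beta_1)^2}\sum_i\frac1{s_{1,i}}.
\]
The constants here depend on the first gradient but not on $T$.

\section{Conclusion and Future Work}
The regret bound of FastAdaBelief holds, with smaller constants, after either of two corrections to its statement. With the square restored, it is a direct consequence of the momentum recursion and the definition of $\varpi$. With the step size condition corrected, its middle term can be dropped, and the resulting bound also covers the constant momentum used in the experiments of \cite{Zhou}. We have not determined whether constant momentum admits a logarithmic bound that depends neither on $\varpi$ nor on the first gradient.

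\appendices

\section{Convergence Analysis from the Momentum Recursion}\label{appA}
For $0\le t\le T$ put
\[
a_{t,i}=\delta+\frac1\zeta\sum_{j=1}^t g_{j,i}^2,\qquad
q_t=\sum_i\frac{m_{t,i}^2}{a_{t,i}}.
\]
Estimates like the following are standard \cite{Wang,Alacaoglu}, and the logarithmic step goes back at least to \cite{Hazan}. We prove it without unrolling the momentum.

\begin{lemma}\label{lem1}
$\gamma_Tq_T+\sum_tq_t\le L$.
\end{lemma}

\begin{IEEEproof}
Convexity of the square gives $(1+\gamma_t)m_{t,i}^2\le\gamma_tm_{t-1,i}^2+g_{t,i}^2$, and $g_{t,i}^2=\zeta(a_{t,i}-a_{t-1,i})$. Divide by $a_{t,i}\ge a_{t-1,i}$ and use $\gamma_t\le\gamma_{t-1}$ and $1-1/z\le\log z$ to get
\[
q_t+\gamma_tq_t-\gamma_{t-1}q_{t-1}\le\zeta\sum_i\log\frac{a_{t,i}}{a_{t-1,i}}.
\]
Now sum over $t$, noting that $q_0=0$ and $a_{0,i}=\delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm1}]
We have
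\begin{align*}
R(T)&\le D_\infty\sum_t\|\gv_t\|_1
\le\frac{D_\infty}{\varpi}\sum_t\gamma_t\|\mv_t-\mv_{t-1}\|_1\\
&\le\sum_{t,i}\gamma_t\,\frac{2D_\infty|m_{t,i}|}{\varpi}\\
&\le\frac{D_\infty^2}{2\alpha}\sum_{t,i}\gamma_ta_{t,i}
+\frac{2\alpha}{\varpi^2}\sum_t\gamma_tq_t.
\end{align*}
The first inequality is convexity with Assumption~\ref{as1}. The second is Assumption~\ref{as3} with \eqref{key}. The third is the triangle inequality with $\gamma_t\le\gamma_{t-1}$ and $\mv_0=\mathbf0$. The fourth is AM--GM applied to each summand.

Assumption~\ref{as2} gives $a_{t,i}-\delta\le tG_\infty^2/\zeta$, and with Condition~3 it gives $a_{t,i}-\delta\le tv_{t,i}\le tG_\infty^2$. So $a_{t,i}\le t(K+\delta)$, and the first term is at most $B_2(K)$. Since $4\gamma_t\le(1+\gamma_t)^2\le(1-\beta_1)^{-2}$, Lemma~\ref{lem1} bounds the second term by $\frac{1-\beta_1}{2}B_3$.
\end{IEEEproof}

\section{Convergence Analysis under Condition $4'$}\label{appB}
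As in \cite[Lemma~1]{Alacaoglu}, we express the gradient through the momentum before using the projection. Potentials with a cross term between position and momentum are familiar from heavy-ball methods; see, for example, \cite{Ghadimi,Gallon}. What we add is the weight $w_t$ below, which absorbs the variation of $\beta_{1t}$. Together with completing the square at time $T$, it avoids any term in $G_\infty D_\infty$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm2}]
For $0\le t\le T$ put
\[
A_t=\frac{t\,\mathrm{diag}\{\hat\sv_t\}+\delta I_n}{\alpha},\qquad
w_t=1+\gamma_t-\gamma_{t+1}.
\]
Then $1\le w_t\le1/(1-\beta_1)$. Also $w_t$ is non-increasing, because $\gamma_t-\gamma_{t+1}=\sum_{k\ge1}\beta_1^k(1-\lambda^k)\lambda^{kt}$.

Summing Condition~$4'$ gives $s_{t,i}\le c$, hence $\hat s_{t,i}\le c$. The increment $t\hat s_{t,i}-(t-1)\hat s_{t-1,i}$ equals $\hat s_{t,i}$ if $\hat s_{t,i}=\hat s_{t-1,i}$, and is at most $ts_{t,i}-(t-1)s_{t-1,i}$ otherwise. In both cases it is at most $c$. Thus $A_t-A_{t-1}\preceq\sigma(1-\beta_1)I_n$, and
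\begin{equation}\label{metric}
w_tA_t-\sigma I_n\preceq w_tA_{t-1}\preceq w_{t-1}A_{t-1}.
\end{equation}

Write $\dv_t=\xx_t-\xx^*$, $\uv_t=\xx_t-\xx_{t+1}$, $p_t=\ip{\mv_t}{\dv_{t+1}}$ and $r_t=\|\mv_t\|_{A_t^{-1}}^2$, and define the potential
\[
\Phi_t=\tfrac12w_t\|\dv_{t+1}\|_{A_t}^2-\gamma_{t+1}p_t,\qquad 0\le t\le T.
\]
By \eqref{key} and $\dv_t=\dv_{t+1}+\uv_t$,
\begin{equation}\label{split}
\begin{split}
\ip{\gv_t}{\dv_t}={}&w_tp_t+(1+\gamma_t)\ip{\mv_t}{\uv_t}\\
&+\gamma_{t+1}p_t-\gamma_tp_{t-1}.
\end{split}
\end{equation}
The update reads $\xx_{t+1}=\Pi_{\F,A_t}(\xx_t-A_t^{-1}\mv_t)$. Its first-order optimality condition, tested at $\xx^*$, is $p_t\le\ip{A_t\uv_t}{\dv_{t+1}}$. Expanding $\|\dv_{t+1}+\uv_t\|_{A_t}^2$ and using $w_t\ge1$, we get
\[
w_tp_t\le\tfrac12w_t\big(\|\dv_t\|_{A_t}^2-\|\dv_{t+1}\|_{A_t}^2\big)-\tfrac12\|\uv_t\|_{A_t}^2.
\]
Young's inequality gives
\[
(1+\gamma_t)\ip{\mv_t}{\uv_t}\le\tfrac12\|\uv_t\|_{A_t}^2+\frac{r_t}{2(1-\beta_1)^2}.
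\]
Insert these two bounds into \eqref{split} and subtract $\frac\sigma2\|\dv_t\|^2$. By strong convexity and \eqref{metric},
\[
f_t(\xx_t)-f_t(\xx^*)\le\Phi_{t-1}-\Phi_t+\frac{r_t}{2(1-\beta_1)^2}.
\]
Since $p_0=0$, Assumption~\ref{as1} gives $\Phi_0\le B_1$. Completing the square gives $-\Phi_T\le\frac12\gamma_{T+1}^2r_T$, and $\gamma_{T+1}^2\le\gamma_T(1-\beta_1)^{-2}$. Summing over $t$ therefore yields
\begin{equation}\label{raw}
R(T)\le B_1+\frac{\gamma_Tr_T+\sum_tr_t}{2(1-\beta_1)^2}.
\end{equation}

Finally, Assumption~\ref{as3} gives $s_{t,i}\ge\varpi^2v_{t,i}$ by induction. Condition~3 and $\varpi\le1$ then give $t\hat s_{t,i}+\delta\ge\varpi^2a_{t,i}$. Hence $r_t\le\alpha q_t/\varpi^2$, and Lemma~\ref{lem1} turns \eqref{raw} into the claim.
\end{IEEEproof}

\section{Details on the Printed Statement}\label{appC}

\begin{IEEEproof}[Proof of Corollary~\ref{cor1}]
If $G_\infty\le\max\{1,\zeta\}$, then $K\le G_\infty$ and Theorem~\ref{thm1} applies. Suppose instead that $c\le1$, and write $y=s_{t,i}^{1/2}$ and $z=s_{t-1,i}^{1/2}$. By Condition~4,
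\begin{align*}
ty^2-(t-1)z^2&=\big(ty-(t-1)z\big)^2-t(t-1)(y-z)^2\\
&\le c^2\le c.
\end{align*}
So Condition~$4'$ holds and Theorem~\ref{thm2} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop1}]
Take $n=T=1$, $\F=[0,1]$, $x_1=0$ and $f_1(x)=\frac M2(x-1)^2$ with $M=10^5$. Then $D_\infty=1$ and $\sigma=G_\infty=M$. Let $\alpha=\delta=\zeta=1$, $\beta_1=\lambda=\frac12$ and $\beta_{21}=0$.

We find $g_1=-M$, $m_1=-\frac34M$, $s_1=M^2/16$, $\gamma_1=\frac13$ and $\varpi=(g_1-m_1)/g_1=\frac14$. Condition~3 holds with equality, and Condition~4 reads $0\le M/4\le M/2$. The regret is $M/2=50000$, whereas the right side of \eqref{printed} is
\[
1+\frac{M+1}{6}+128\log(M^2+1)<20000.
\]
Thus \eqref{printed} fails.
\end{IEEEproof}

\begin{thebibliography}{11}

\bibitem{Zinkevich}
M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.

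\bibitem{Hazan}
E.~Hazan, A.~Agarwal, and S.~Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Machine Learning}, vol.~69, pp.~169--192, 2007.

\bibitem{Kingma}
D.~P. Kingma and J.~Ba, ``Adam: A method for stochastic optimization,'' in \emph{Proc. ICLR}, 2015.

\bibitem{Reddi}
S.~J. Reddi, S.~Kale, and S.~Kumar, ``On the convergence of Adam and beyond,'' in \emph{Proc. ICLR}, 2018.

\bibitem{Mukkamala}
M.~C. Mukkamala and M.~Hein, ``Variants of RMSProp and Adagrad with logarithmic regret bounds,'' in \emph{Proc. ICML}, 2017.

\bibitem{Wang}
G.~Wang, S.~Lu, W.~Tu, and L.~Zhang, ``SAdam: A variant of Adam for strongly convex functions,'' arXiv:1905.02957, 2019.

\bibitem{Zhuang}
J.~Zhuang, T.~Tang, Y.~Ding, S.~Tatikonda, N.~Dvornek, X.~Papademetris, and J.~S. Duncan, ``AdaBelief optimizer: Adapting stepsizes by the belief in observed gradients,'' in \emph{Proc. NeurIPS}, 2020.

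\bibitem{Zhou}
Y.~Zhou, K.~Huang, C.~Cheng, X.~Wang, A.~Hussain, and X.~Liu, ``FastAdaBelief: Improving convergence rate for belief-based adaptive optimizers by exploiting strong convexity,'' arXiv:2104.13790, 2021.

\bibitem{Alacaoglu}
A.~Alacaoglu, Y.~Malitsky, P.~Mertikopoulos, and V.~Cevher, ``A new regret analysis for Adam-type algorithms,'' in \emph{Proc. ICML}, 2020, arXiv:2003.09729.

\bibitem{Ghadimi}
E.~Ghadimi, H.~R. Feyzmahdavian, and M.~Johansson, ``Global convergence of the heavy-ball method for convex optimization,'' in \emph{Proc. European Control Conference}, 2015.

\bibitem{Gallon}
D.~Gallon and A.~Jentzen, ``Strong error analysis for the stochastic momentum optimizer,'' arXiv:2608.04245, 2026.

\end{thebibliography}

\end{document}
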